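\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hemispherical Isolation of Transmitted Subsets in Many-Access Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\beta<2$, a set of $\beta n$ uniformly random codewords in dimension $n$ lies in a hemisphere with high probability, but so does about half of a large random codebook. We ask when a hemisphere, chosen with knowledge of the transmitted codewords, can contain them and nothing else. If each of $M$ codewords is active independently with probability $p$, we find the exact maximum of the probability of this event over all codebooks. It is the probability that $M$ tosses of a $p$-coin change value fewer than $n$ times. The moment curve attains it, and $p=1/2$ gives Wendel's formula. For exactly $K=O(n)$ active codewords and $M\gg n^2$, the transition takes a single user: isolation can be guaranteed if $2K<n$, and fails with high probability for every codebook if $2K\ge n$. For $K\sim\beta n$, $\beta>1/2$ and $M\gg n$, a positive fraction of the codebook must be kept. The optimal fraction has order $(\beta-1/2)^2$ near the threshold, and its complement is asymptotic to $(\ln\beta)/(2\beta)$ as $\beta\to\infty$. Half of the codebook can be discarded up to $\beta=2.67$, but not at $\beta=4.4$. The exact optimal fraction is left open, and we show that the moment curve does not attain it for large $\beta$.
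\end{abstract}

\section{Introduction}

In unsourced random access, many devices share one codebook and the receiver looks for the set of messages that were sent \cite{Pol}. In the many-access regime, the number of active devices grows with the blocklength $n$ \cite{CCG}, and it is attractive to shorten the list of candidates before decoding. Mirhosseini \cite{Mir} proposed a geometric way to do so. By Wendel's theorem \cite{Wen}, $\beta n$ uniformly random codewords share a hemisphere with high probability when $\beta<2$, which suggests searching in a hemisphere or a spherical cap. That paper closes by asking how the size of the cap depends on $\beta$. For the uniform codebook and $\beta<2$, the smallest enclosing cap is described by Gardner's formula \cite{Gar,ST}, and it holds a constant fraction of a large codebook at every positive load.

We ask what happens when the codebook can be designed. \emph{Up to what load can a hemisphere contain the transmitted codewords and nothing else, and which codebook is best?} We answer this in Theorems \ref{thm:main} and \ref{thm:one}, and then bound the number of other codewords that must be admitted at higher loads. As in Wendel's theorem, the hemisphere may depend on the transmitted subset. Our converse bounds therefore hold for every way of estimating it from the channel output. Our constructions show only that it exists.

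The closest earlier work is in discrete geometry. Cover's count \cite{Cov} shows that all codebooks in general position are equally good when each codeword is active with probability $1/2$. For sparse activity, the same count rules out only loads $\beta>1$. The moment curve is extremal in McMullen's upper bound theorem \cite{McM}, and its ability to cut off any set of fewer than $n/2$ points is classical; see \cite{DT} for its use in sparse recovery. Wagner and Welzl \cite{WW} related the upper bound theorem to Wendel's formula, and showed that the formula is a \emph{lower} bound for all absolutely continuous distributions. Eckhoff, Linhart and Welzl conjectured that the moment curve also maximizes the number of vertices of level at most $k$ in an arrangement. Clarkson and Shor \cite{CS} obtained the right order in fixed dimension, and Wagner \cite{Wag} came within an absolute constant factor in all dimensions. Theorem \ref{thm:main} is a binomially averaged form of the corresponding statement for cells, with no loss in the constant. We do not prove the conjecture itself.

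Our proofs use the averaging over subsets of \cite{CS}, the classical count of regions inside a convex set \cite{Zas}, and the double sampling of \cite{VC,KPW}. The bound of \cite{KPW} for general families of VC dimension $n$ corresponds to discarding a fraction $(\ln\beta)/\beta$ of the codebook at high load. We show that the optimum for hemispheres is asymptotically half of this.

\emph{Notations}: We write $[M]=\{1,\dots,M\}$, and $\mathbb{S}^{n-1}(r)$ for the sphere of radius $r$ in $\mathbb{R}^n$. The binary entropy in nats is $H$, and $\Phi$ is the standard normal distribution function. A subset of $[M]$ is identified with its indicator string, and a \emph{change} is a pair of adjacent unequal symbols. Vectors in $\mathbb{R}^n$ are in \emph{general position} if any $n$ or fewer of them are linearly independent. Throughout, $n\ge3$ and
\[
m\triangleq\lfloor (n-1)/2\rfloor .
\]

\section{System Model}

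A codebook is any list $\cC=(\bm x_1,\dots,\bm x_M)$ of points of $\mathbb{S}^{n-1}(\sqrt{nP})$, where $P>0$ is fixed. Repeated points are allowed. Each of $K$ users picks a message $W_i$ uniformly from $[M]$, independently of the others, and the receiver observes
\begin{equation}
\bm Y=\sum_{i=1}^K\bm x_{W_i}+\bm Z,\qquad \bm Z\sim\mathcal N(\bm 0,\mathbf I_n).
\end{equation}
The transmitted subset is $\cS=\{W_1,\dots,W_K\}$, and the load is $\beta=\lim K/n$.

Given that no two users collide, $\cS$ is a uniformly random $K$-subset. Collisions have vanishing probability if $M/K^2\to\infty$, as in the setting $M=n^d$, $d>2$, of \cite{Mir}. If the number of users is instead Poisson with mean $\lambda$, then the messages are active independently, each with probability $p=1-e^{-\lambda/M}$.

\section{Isolated Subsets}

\begin{defn}(\textit{Isolated subset}):
A set $T\subset[M]$ is isolated if there is $\bm u\in\mathbb R^n$ with $\ip{\bm x_j}{\bm u}>0$ for $j\in T$ and $\ip{\bm x_j}{\bm u}<0$ for $j\notin T$. The family of isolated sets is $\cT(\cC)$.
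\end{defn}

The codewords in any open or closed spherical cap form an isolated set for the vectors $(\bm x_j,1)\in\mathbb R^{n+1}$. All converse bounds below therefore extend to caps, with $n+1$ in place of $n$.

\begin{defn}(\textit{Moment codebook}):
The moment codebook has $\bm x_j$ equal to a positive multiple of $(1,j,\dots,j^{n-1})$.
\end{defn}

For this codebook, $\ip{\bm x_j}{\bm u}$ has the sign of an arbitrary polynomial of degree at most $n-1$ evaluated at $j$. Its isolated sets are thus the strings with at most $n-1$ changes. We denote this family by $\cW_{n,M}$. We need two classical results.

\begin{thm}(\textit{Wendel, Cover}) \cite{Wen,Cov}\label{thm:wendel}
If $\cC$ is in general position, then $|\cT(\cC)|=2\sum_{i=0}^{n-1}\binom{M-1}{i}$.
\end{thm}

\begin{thm}(\textit{Upper Bound Theorem}) \cite{McM}\label{thm:ubt}
Let $N>D\ge2$. A simplicial $D$-polytope with at most $N$ vertices has, in each dimension, no more faces than the convex hull of any $N$ distinct points on the curve $(t,\dots,t^D)$. Equality holds if it has $N$ vertices and is neighborly, that is, any $\lfloor D/2\rfloor$ vertices form a face.
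\end{thm}

Our main result extends Wendel's formula to biased activity.

\begin{thm}\label{thm:main}
Let each message be active independently with probability $p\in(0,1)$, and let $B_1,\dots,B_M$ be i.i.d.\ Bernoulli with mean $p$. For every codebook,
\begin{equation}\label{eq:main}
\PP[\cS\in\cT(\cC)]\le\PP\Bigg[\sum_{j=1}^{M-1}\mathbf 1\{B_j\ne B_{j+1}\}\le n-1\Bigg],
\end{equation}
with equality for the moment codebook. If $p\ne1/2$, $M>n$ and $\cC$ is in general position, equality holds exactly when the codewords are positive multiples of the vertices of a neighborly $(n-1)$-polytope in a hyperplane missing the origin.
\end{thm}

\begin{proof}
We outline the argument here. The isolated sets containing a given nonempty set $R$ correspond to the regions into which the hyperplanes $\bm x_j^\perp$ cut a convex cone. Counting these regions turns $\sum_{T\in\cT(\cC)}\binom{|T|}{\ell}$ into a sum of face numbers of polytopes spanned by parts of the codebook. The moment codebook maximizes all of these face numbers at once. The left side of \eqref{eq:main} is a nonnegative combination of these sums. Appendix \ref{app:main} contains the full proof.
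\end{proof}

At $p=1/2$ the indicators in \eqref{eq:main} are independent fair bits, and the right side is Wendel's expression $2^{1-M}\sum_{i<n}\binom{M-1}{i}$. For other $p$ they form a stationary $1$-dependent sequence with mean $\theta=2p(1-p)$ and adjacent covariance $\theta/2-\theta^2$. By the central limit theorem for such sequences \cite{HR}, if $p$ is fixed, $M\to\infty$ and
\begin{equation}
n=\theta M+(x+o(1))\sqrt{\theta(2-3\theta)M},
\end{equation}
then the largest isolation probability tends to $\Phi(x)$. Hence the critical value of the mean load $pM/n$ is $1/(2(1-p))$.

\section{Isolation Threshold}

We now fix the number of active codewords. Let $\pi(K,L)$ be the largest fraction of $K$-subsets that are isolated, over all codebooks of size $K+L$ in dimension $n$.

\begin{lemma}\label{lem:count}
Let $K=m+k$ with $k\ge1$, and let $L\ge1$. Then
\begin{equation}\label{eq:pi1}
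\pi(K,L)\le2\Big(\frac Km\Big)^2\Big(\frac{eK^2}{kL}\Big)^k .
\end{equation}
If $m/K+m/L\le1$, then also
\begin{equation}\label{eq:pi2}
\pi(K,L)\le\frac{4K}{m}\binom{K+L}{K}^{-1}e^{KH(m/K)+LH(m/L)} .
\end{equation}
\end{lemma}

Both bounds follow from \eqref{eq:main} with a suitable $p$, as shown in Appendix \ref{app:count}. Their exponential rates are the ones suggested by \cite{CS,Wag}, and we claim no novelty for those rates.

\begin{thm}\label{thm:one}
If $2K<n$, the moment codebook isolates every $K$-subset. If $2K\ge n$, $K=O(n)$ and $M/n^2\to\infty$, then a uniformly random $K$-subset is isolated with probability $O(n^2/M)$, uniformly over all codebooks.
\end{thm}

\begin{proof}
A $K$-subset has at most $2K$ changes, which gives the first claim. If $2K\ge n$, then $k=K-m\ge1$. Apply \eqref{eq:pi1} with $L=M-K$, and note that $eK^2/(kL)=O(n^2/M)\to0$.
\end{proof}

The moment codebook is a poor channel code. Isolation is nevertheless compatible with reliable decoding for all $\beta<1/(2d)$, the range singled out in \cite{Mir}.

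\begin{thm}\label{thm:code}
Let $M=\lfloor n^d\rfloor$ with $d>2$, and let $K/n\to\beta\in(0,1/(2d))$. There are codebooks in which every $K$-subset is isolated and for which the error probability of maximum-likelihood decoding tends to zero.
\end{thm}

\begin{proof}
Put a moment codebook of energy $nP/2$ in the first $2K+1$ coordinates. A vector $\bm u$ supported there isolates any given $K$-subset. Fill the other $n'=n-2K-1$ coordinates with independent random signs of amplitude $\sqrt{nP/(2n')}\ge\sqrt{P/2}$. Collisions are negligible, and it suffices to decode from these $n'$ coordinates.

Let $\xi_\ell$ be a sum of $2\ell$ random signs. By the Gaussian tail bound, a competitor that replaces $\ell$ messages wins with average probability at most $\phi_\ell^{n'}$, where
\[
\phi_\ell=\EE\big[e^{-P\xi_\ell^2/16}\big]\le\min\Big\{\frac{1+e^{-P/4}}2,\ \frac{C_P}{\sqrt\ell}\Big\}.
\]
Here we used $\PP[\xi_\ell=0]\le1/2$ and $\max_s\PP[\xi_\ell=s]\le\ell^{-1/2}$. There are $e^{o(n)}$ competitors with $\ell\le n/\ln^2n$, and the first bound handles them. The others number at most $\binom MK=n^{(\beta(d-1)+o(1))n}$, and each wins with probability at most $n^{-(1/2-\beta-o(1))n}$. Since $\beta d<1/2$, the union bound tends to zero. Some choice of the signs does at least as well as the average.
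\end{proof}

\section{Size of the Search Space}

Above the threshold, the hemisphere has to admit other codewords. We measure this by
\begin{equation}
q(\cS)\triangleq\min\big\{|T|/M:\ \cS\subset T\in\cT(\cC)\big\},
\end{equation}
with $q(\cS)=1$ if there is no such $T$. Let $q^*(n,K,M)$ be the minimum of $\EE[q(\cS)]$ over all codebooks, for $K$ independent messages.

\begin{thm}\label{thm:window}
Let $K=m+k$ with $k\ge1$. For every codebook and every $x>0$,
\begin{equation}\label{eq:tail}
\PP[q(\cS)\le x]\le4\Big(\frac Km\Big)^2\Big(\frac{4e\,xK^2}{k^2}\Big)^k .
\end{equation}
There are absolute constants $c,C>0$ such that, if also $k\le m$ and $M\ge K$,
\begin{equation}\label{eq:window}
c\Big(\frac{k^2}{n^2}+\frac nM\Big)\le q^*(n,K,M)\le C\Big(\frac{k^2}{n^2}+\frac nM\Big).
\end{equation}
\end{thm}

\begin{proof}
The idea is to draw $L$ further messages. If they all miss the best hemisphere, the transmitted codewords are isolated among the $K+L$ drawn ones, and Lemma \ref{lem:count} applies. For the upper bound, we use the moment codebook and fill in the $k$ shortest gaps between transmitted messages. The details are in Appendix \ref{app:window}.
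\end{proof}

\begin{thm}\label{thm:load}
Let $K/n\to\beta>1/2$ and $M/n\to\infty$. Denote by $q_-$ and $q_+$ the lower and upper limits of $q^*(n,K,M)$.

(i) For every such $\beta$,
\begin{equation}\label{eq:load}
\frac1{4e}\Big(1-\frac1{2\beta}\Big)^2\le q_-\le q_+\le1-\frac{1+\ln(2\beta)}{2\beta}.
\end{equation}
For the moment codebook, $q(\cS)$ converges in probability to the right side.

(ii) If $\beta\le2.67$, then $\PP[q(\cS)\le1/2]\to1$ for the moment codebook. If $\beta\ge4.4$, then $\PP[q(\cS)\le1/2]\to0$ for every sequence of codebooks.

(iii) There are absolute constants $c,\beta_0>0$ such that, for $\beta\ge\beta_0$,
\begin{align}
2\beta(1-q_-)&\le\ln\beta+\ln\ln\beta+4,\label{eq:high1}\\
2\beta(1-q_+)&\ge\ln\beta+c\sqrt{\ln\ln\beta}.\label{eq:high2}
\end{align}
\end{thm}

\begin{proof}
All claims except \eqref{eq:high2} use the method of Theorem \ref{thm:window}, with \eqref{eq:pi2} replacing \eqref{eq:pi1} at high loads. For \eqref{eq:high2} we use $m$ orthogonal planes. Each carries many flattened copies of a planar set that can be halved by a line in unusually many ways. The argument is carried out in Appendix \ref{app:load}.
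\end{proof}

The two sides of \eqref{eq:load} have ratio tending to $2e$ as $\beta\downarrow1/2$. Part (ii) shows that the load $2$ given by Wendel's theorem is not the limit for halving the search space. Part (iii) gives the sharp first-order term $(\ln\beta)/(2\beta)$. It also shows that the moment codebook, although exactly optimal in Theorem \ref{thm:main}, does not minimize the search space at large loads: its value for the left side of \eqref{eq:high2} is only $\ln\beta+1+\ln2$.

\section{Per-User Error Probability}

The pre-filter of \cite{Mir} may lose some users. Accordingly, let a rule select $T\in\cT(\cC)$, possibly using the messages themselves, and put
\begin{equation}
\mathrm{PUPE}_p\triangleq\frac1K\sum_{i=1}^K\PP[W_i\notin T].
\end{equation}
Allowing a vanishing fraction of losses does not move the threshold.

\begin{thm}
Let $K/n\to\beta>0$ and $M/n\to\infty$. Over all sequences of codebooks and rules with $\EE|T|/M\to0$, the smallest value of $\liminf\mathrm{PUPE}_p$ is $\max\{0,1-1/(2\beta)\}$.
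\end{thm}

\begin{proof}
The moment codebook isolates the messages of the first $\min\{K,m\}$ users, which attains this value. For the converse, let $\beta>1/2$, fix $0<\delta<2\beta-1$, and set $k=\lceil\delta m\rceil$. Apply \eqref{eq:tail} to each of the at most $2^K$ groups of $m+k$ users. If the constant $x>0$ is small enough, then with probability tending to one no isolated set of size at most $xM$ retains such a group. By Markov's inequality, $\PP[|T|>xM]\to0$. Hence $\liminf\mathrm{PUPE}_p\ge1-(1+\delta)/(2\beta)$, and we let $\delta\to0$.
\end{proof}

\section{Conclusion}

Under independent activity, the moment codebook maximizes the probability that a hemisphere isolates the transmitted subset, at every blocklength $n\ge3$ and every codebook size. For $M\gg n$, a hemisphere that retains almost all users can be reduced to a vanishing fraction of the codebook exactly when $\beta\le1/2$. Above this load we found the order of the optimal fraction near the threshold and the leading term of its complement at high load. We did not find its exact value, and the largest load at which half of the codebook can be discarded is located only between $2.67$ and $4.4$. The construction in Appendix \ref{app:load} links the second-order term at high load to the problem of halving lines in the plane.

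\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Isolation is defined by finitely many strict inequalities. A small perturbation of the codewords therefore keeps every isolated set isolated, and we may assume general position. The moment codebook is in general position by the Vandermonde determinant.

\subsubsection{Counting regions}
Fix a nonempty $R\subset[M]$. For $F\subset[M]\setminus R$, let
\begin{align*}
U_{R,F}=\{\bm u:\ &\ip{\bm x_j}{\bm u}>0\text{ for }j\in R,\\
&\ip{\bm x_j}{\bm u}=0\text{ for }j\in F\}.
\end{align*}
For $G$ disjoint from $R\cup F$, let $N(F,G)$ be the number of sign patterns in $\{+,-\}^G$ taken by $(\ip{\bm x_j}{\bm u})_{j\in G}$ as $\bm u$ ranges over $U_{R,F}$. Thus $N(F,\emptyset)=\mathbf 1\{U_{R,F}\ne\emptyset\}$. We claim that, for $j\notin R\cup F\cup G$,
\begin{equation}\label{eq:rec}
N(F,G\cup\{j\})=N(F,G)+N(F\cup\{j\},G).
\end{equation}

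If $U_{R,F}$ is empty, all three terms vanish. Otherwise it contains a nonzero vector, so $|F|\le n-1$. By general position, $\ip{\bm x_j}{\cdot}$ is then a nonzero functional on the subspace orthogonal to the codewords in $F$. Each pattern on $G$ occupies a convex, relatively open region of that subspace. It has two extensions to $G\cup\{j\}$ if this region meets $\bm x_j^\perp$, and one extension otherwise. This proves \eqref{eq:rec}.

Starting from $F=\emptyset$ and $G=[M]\setminus R$ and iterating, we get
\begin{equation}\label{eq:regions}
|\{T\in\cT(\cC):T\supset R\}|=\sum_{F\subset[M]\setminus R}\mathbf 1\{U_{R,F}\ne\emptyset\}.
\end{equation}

\subsubsection{Passing to face numbers}
For $Q\subset[M]$ and $0\le i<|Q|$, let $f_i(Q)$ count the $i$-subsets $F\subset Q$ with $U_{Q\setminus F,F}\ne\emptyset$. Sum \eqref{eq:regions} over all $R$ of size $\ell\ge1$, and put $Q=R\cup F$. This gives
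\begin{equation}\label{eq:faces}
\sum_{T\in\cT(\cC)}\binom{|T|}{\ell}=\sum_{Q\subset[M],\,|Q|\ge\ell}f_{|Q|-\ell}(Q).
\end{equation}

We show that the moment codebook maximizes every term on the right. If $|Q|\le n$, the codewords in $Q$ are independent, so $f_i(Q)=\binom{|Q|}{i}$ for every codebook in general position.

Let $|Q|>n$, and suppose that $\bm u\in U_{Q\setminus F,F}$ for some proper subset $F$ of $Q$; otherwise all $f_i(Q)$ vanish. The codewords in $F$ are independent, so a small perturbation $\bm u'$ of $\bm u$ has positive inner product with every codeword in $Q$. Rescale these codewords by positive factors onto the hyperplane $\ip{\cdot}{\bm u'}=1$. Any $n$ of the resulting points are affinely independent. Their convex hull is therefore a simplicial $(n-1)$-polytope with at most $|Q|$ vertices, and $f_i(Q)$ is the number of its proper faces with $i$ vertices, counting the empty face when $i=0$. For the moment codebook the points can be taken to be $(1,j,\dots,j^{n-1})$, $j\in Q$. Theorem \ref{thm:ubt} now shows that it maximizes $f_i(Q)$.

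Using Theorem \ref{thm:wendel} for $\ell=0$, we conclude that
\begin{equation}\label{eq:moments}
\sum_{T\in\cT(\cC)}\binom{|T|}{\ell}\le\sum_{T\in\cW_{n,M}}\binom{|T|}{\ell}\qquad(\ell\ge0).
\end{equation}

\subsubsection{Averaging}
For $z\ge1$, multiply \eqref{eq:moments} by $(z-1)^\ell$ and sum over $\ell$ to obtain
\begin{equation}\label{eq:gf}
\sum_{T\in\cT(\cC)}z^{|T|}\le\sum_{T\in\cW_{n,M}}z^{|T|}.
\end{equation}
Both families are closed under complements, so \eqref{eq:gf} holds for all $z>0$. Taking $z=p/(1-p)$ and multiplying by $(1-p)^M$ gives \eqref{eq:main}.

If $p\ne1/2$, we may assume $z>1$, so all the weights $(z-1)^\ell$ are positive. Equality then means that every $f_i(Q)$ has its value for the moment codebook. For $Q=[M]$ this gives $f_i([M])=\binom Mi$ for $0\le i\le m$, so the rescaled codewords are the vertices of a neighborly polytope. Conversely, any subset of more than $n$ of these vertices spans a neighborly polytope, and Theorem \ref{thm:ubt} gives equality for every $Q$. \qed

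\section{Proof of Lemma \ref{lem:count}}\label{app:count}

Let $N=K+L$, and let $a_K$ be the number of isolated $K$-subsets in a codebook of size $N$.

\subsubsection{The bound \eqref{eq:pi1}}
A string in $\cW_{n,N}$ has at most $m$ runs of ones that touch neither end. It is determined by the starting points and lengths of these runs and by the lengths, possibly zero, of its initial and final runs of ones. By \eqref{eq:gf}, for $0<z<1$,
\[
a_Kz^K\le\frac1{(1-z)^2}\sum_{j=0}^m\binom Nj\Big(\frac z{1-z}\Big)^j .
\]
Take $z=k/K$, so that $z/(1-z)=k/m$. We may assume $L\ge2m^2/k$, since otherwise the right side of \eqref{eq:pi1} exceeds one. Each term of the sum is then at most half of the next, and
\begin{align*}
a_K&\le2\Big(\frac Km\Big)^2\binom Nm\Big(\frac Km\Big)^m\Big(\frac Kk\Big)^k\\
&\le2\Big(\frac Km\Big)^2\binom Nm\Big(\frac{eK}k\Big)^k .
\end{align*}
Since $\binom Nm/\binom NK\le(K/L)^k$, this proves \eqref{eq:pi1}.

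\subsubsection{The bound \eqref{eq:pi2}}
Consider the Markov chain on $\{0,1\}$ that leaves state $1$ with probability $\alpha=m/K$ and leaves state $0$ with probability $\gamma=m/L$. Define
\[
w_j(T)=(\alpha\gamma)^j(1-\alpha)^{|T|-j}(1-\gamma)^{N-|T|-j}.
\]
This is nonincreasing in $j$, because $\alpha+\gamma\le1$.

Take $T\in\cW_{n,N}$ that does not both start with $0$ and end with $1$. As $n-1\le2m+1$, it has $j\le m$ steps from $0$ to $1$, and $j$ or $j+1$ steps from $1$ to $0$. Its probability under the chain, given its first symbol, is at least $\alpha w_j(T)\ge\alpha w_m(T)$. These conditional probabilities sum to at most $2$. The remaining strings are reversals of strings already counted, so
\[
\sum_{T\in\cW_{n,N}}w_m(T)\le4/\alpha .
\]
The weight $w_m(T)$ is a constant times $z^{|T|}$ for some $z>0$. By \eqref{eq:gf}, the same bound holds for the sum over $\cT(\cC)$. Finally, $w_m(T)=e^{-KH(m/K)-LH(m/L)}$ when $|T|=K$, which gives \eqref{eq:pi2}. \qed

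\section{Proof of Theorem \ref{thm:window}}\label{app:window}

\subsubsection{Converse}
Let $0<x<1$, and draw $L$ further independent uniform messages. Given the first $K$ messages, if $q(\cS)\le x$, then with probability at least $(1-x)^L$ all new messages avoid a set $T$ attaining $q(\cS)$. In that case $[K]$ is an isolated set of the codebook $(\bm x_{W_1},\dots,\bm x_{W_{K+L}})$. By exchangeability, all $K$-subsets of $[K+L]$ are equally likely to be isolated in this codebook. Therefore
\begin{equation}\label{eq:ghost}
\PP[q(\cS)\le x]\le(1-x)^{-L}\,\pi(K,L).
\end{equation}

For $x\le1/2$, take $L=\lceil k/x\rceil$. Then $(1-x)^{-L}\le2\cdot4^k$, and \eqref{eq:pi1} gives \eqref{eq:tail}. For $x>1/2$, the right side of \eqref{eq:tail} exceeds one.

If $k\le m$, then at $x=k^2/(128eK^2)$ the bound \eqref{eq:tail} is at most $16\cdot32^{-k}\le1/2$, so $\EE[q(\cS)]\ge x/2$. For $M\ge K$ we also have
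\[
\EE[q(\cS)]\ge\frac{\EE|\cS|}{M}\ge\frac{K-\binom K2/M}{M}\ge\frac K{2M}.
\]
Since $n/2\le K\le n$, the lower bound in \eqref{eq:window} follows.

\subsubsection{Construction}
Use the moment codebook, and write $W_i=\lceil MV_i\rceil$ with $V_i$ i.i.d.\ uniform on $(0,1)$. Let $\Sigma$ be the total length of the $k$ shortest of the $K-1$ gaps between consecutive points $V_i$. Filling these gaps covers the points by $m$ intervals. The corresponding messages form a set with at most $2m\le n-1$ changes and at most $M\Sigma+2m$ elements. Hence
\begin{equation}\label{eq:sigma}
q(\cS)\le\Sigma+n/M .
\end{equation}

The $K+1$ spacings of the points $V_i$ are distributed as i.i.d.\ standard exponential variables divided by their sum, and the normalized vector is independent of that sum. For $j\le k$, the $j$-th smallest of $K-1$ standard exponential variables has mean $\sum_{i=1}^j(K-i)^{-1}\le j/m$. Thus $\EE\Sigma\le k^2/(mK)$, which completes the proof. \qed

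\section{Proof of Theorem \ref{thm:load}}\label{app:load}

Put $b=2\beta$, so that $K/m\to b$.

\subsubsection{Part (i)}
Since $k/K\to1-1/b$, the bound \eqref{eq:tail} tends to zero for each $x<(1-1/b)^2/(4e)$. This gives the lower bound in \eqref{eq:load}.

For the moment codebook, the exponential representation in Appendix \ref{app:window} and the law of large numbers show that $\Sigma$ converges in probability to
\[
\int_0^{\ln b}ye^{-y}\,dy=1-\frac{1+\ln b}{b}.
\]
In the other direction from \eqref{eq:sigma}, a superset of $\cS$ with at most $n-1$ changes omits messages from at most $m$ of the $K-1$ gaps. It therefore fills at least $k-1$ of them. So $q(\cS)$ is at least the total length of the $k-1$ shortest gaps minus $K/M$, which has the same limit. This proves (i).

\subsubsection{Part (ii) and the bound \eqref{eq:high1}}
The right side of \eqref{eq:load} increases with $\beta$ and is less than $0.4991$ at $\beta=2.67$. This gives the first half of (ii).

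Let $y>0$ satisfy $1/b+1/y<1$, and take $L=\lceil ym\rceil$ in \eqref{eq:ghost}. By \eqref{eq:pi2} and Stirling's formula, uniformly over codebooks, $\PP[q(\cS)\le x]\le e^{m(E+o(1))}$, where
\begin{align*}
E={}&bH(1/b)+yH(1/y)\\
&-(b+y)H\Big(\frac y{b+y}\Big)-y\ln(1-x).
\end{align*}
For $b=8.8$, $y=6.4$ and $x=1/2$,
\[
E<3.116+2.774-10.345+4.437<0 .
\]
This proves the second half of (ii) at $\beta=4.4$. Adding users cannot decrease $q(\cS)$, so it holds for larger $\beta$ too.

For large $b$, set $\Lambda=\ln b+\ln\ln b+3$, $x=1-\Lambda/b$ and $y=\Lambda/x$. Then $y/(b+y)=1-x$, and the last two terms of $E$ add up to $b\ln x\le-\Lambda$. Since $sH(1/s)\le1+\ln s$ for $s\ge1$,
\[
E\le2+\ln b+\ln y-\Lambda=-1+\ln\frac{y}{\ln b}.
\]
The right side tends to $-1$ as $b\to\infty$. Hence $b(1-q_-)\le\Lambda$ for large $b$, which gives \eqref{eq:high1}.

\subsubsection{The bound \eqref{eq:high2}}
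We use T\'oth's theorem \cite{Toth}: there is $c_0>0$ such that, for every large $\kappa$, some set of $2\kappa$ points in the plane has at least $2\kappa e^{c_0\sqrt{\ln\kappa}}$ subsets of size $\kappa$ that are strictly separated from the remaining points by a line. These subsets come in complementary pairs. We can therefore select
\[
h=\big\lceil\kappa e^{c_0\sqrt{\ln\kappa}}\big\rceil\le\kappa^2
\]
of them, each consisting of the points $(s,t)$ above some line $t=\sigma s+\tau$ that passes through none of the points. Call these sets the \emph{upper halves}.

Take $J$ distinct unit vectors $\bm e_1,\dots,\bm e_J\in\mathbb R^2$, with unit normals $\bm e_i^\perp$. Place a copy of the planar set near each $\bm e_i$ by the map
\[
(s,t)\mapsto(1+\epsilon^2t)\,\bm e_i+\epsilon s\,\bm e_i^\perp .
\]
In copy $i$, an upper half is cut out by
\[
\ip{\bm v}{\bm e_i}-\epsilon\sigma\ip{\bm v}{\bm e_i^\perp}>1+\epsilon^2\tau .
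\]
For small $\epsilon$, all other copies satisfy the opposite strict inequality. So for each upper half of each copy there is $\bm w\in\mathbb R^2$ with $\ip{\bm w}{\bm v}>1$ on that half and $\ip{\bm w}{\bm v}<1$ on the rest of the $2\kappa J$ points.

Put this configuration in each of the $m$ planes of $\mathbb R\oplus(\mathbb R^2)^m\subset\mathbb R^n$. A point $\bm v$ in one plane gives the direction $(1,\bm 0,\dots,\bm v,\dots,\bm 0)$. Spread the $M$ codewords as evenly as possible over these $2\kappa Jm$ directions. A hemisphere with axis $(1,-\bm w_1,\dots,-\bm w_m)$ can discard any one upper half in each plane and keep everything else. Choosing $\bm w_r=\bm 0$ discards nothing in plane $r$.

Fix $\beta$, $\kappa$ and $J$, and let $n\to\infty$. The numbers of users at the points of one plane converge jointly to independent Poisson variables of mean $\lambda=\beta/(\kappa J)$. Write $\Gamma=\kappa\lambda=\beta/J$. In the limit, an upper half is free of users with probability $e^{-\Gamma}$, and two distinct ones are both free with probability at most $e^{-\Gamma-\lambda}$. If $h\le e^\lambda$, the Bonferroni inequality shows that a copy has a free upper half with probability at least
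\[
he^{-\Gamma}-\tfrac12h^2e^{-\Gamma-\lambda}\ge\tfrac12he^{-\Gamma}.
\]
The $J$ copies are independent in the limit, and an upper half carries a fraction $1/(2J)$ of the codewords of its plane. Hence
\begin{equation}\label{eq:planes}
2\beta(1-q_+)\ge\Gamma\Big(1-\exp\big(-\tfrac12Jhe^{-\Gamma}\big)\Big).
\end{equation}

Now choose
\[
\kappa=\Big\lfloor\frac{\ln\beta}{2\ln\ln\beta}\Big\rfloor,\quad
\Gamma_0=\ln\beta+\frac{c_0}2\sqrt{\ln\kappa},\quad
J=\Big\lceil\frac\beta{\Gamma_0}\Big\rceil .
\]
As $\beta\to\infty$, we have $\Gamma_0-o(1)\le\Gamma\le\Gamma_0$. For large $\beta$ this gives $\lambda\ge2\ln\ln\beta$, so $e^\lambda\ge\kappa^2\ge h$ as required. Both $\lambda$ and $\ln\Gamma$ are $O(\ln\kappa)$, and so
\[
Jhe^{-\Gamma}\ge\frac{e^{(c_0/2)\sqrt{\ln\kappa}}}{\lambda}\ge2\ln\Gamma
\]
for large $\beta$. The right side of \eqref{eq:planes} is then at least $\Gamma-1$. Since $\ln\kappa\sim\ln\ln\beta$, this proves \eqref{eq:high2}. \qed

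\end{document}
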